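\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{The order of rotation invariants needed to recover the iterated integrals of a curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask up to which order the rotation invariants of the signature must be known in order to determine the first $n$ levels of the signature of every curve, up to rotation. For planar curves and $n\ge4$ the answer is exactly $2n^2-6n+2$. In each fixed dimension $d\ge4$ it is $(2+o(1))\,n^{\lfloor d/2\rfloor+1}$ as $n\to\infty$. The lower bound comes from a family of closed polygons. It also holds for $d=3$, where we do not prove a matching upper bound. The upper bound for $d\ge4$ follows from a degree bound, with explicit leading constant, for separating invariants of compact connected semisimple groups of rank at least two.
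\end{abstract}

\section{Introduction}

A curve recorded by a pen, a camera or a motion sensor often comes without preferred axes, and one wants features that do not depend on the axes chosen. Diehl \cite{Diehl} found all linear combinations of the iterated integrals of a planar curve that are invariant under rotation, and used those of order at most six to classify handwritten digits. Diehl and Reizenstein \cite{DR} extended the description to $\R^d$. Any application has to stop at some order, and knowing all invariants does not tell us how much is lost by stopping. We determine the order that is needed to recover the iterated integrals up to level $n$, modulo a single rotation.

Degree bounds are an old subject of invariant theory; see the survey \cite{DK}. For tori there are bounds in terms of the volume of the weight polytope \cite{Wehlau}. For general reductive groups Derksen's bound \cite{Derksen} has an exponent proportional to the dimension of the group, which for rotations is quadratic in $d$. Derksen and Makam \cite{DM} obtained exponential lower bounds for cubic forms and tensors by passing to a torus stabilizer. Hordan, Derksen, Petrache and Dym \cite{HDPD} used two coprime frequencies to prove a quadratic lower bound for point clouds. Our examples combine these two ideas.

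Generic inputs are much easier than arbitrary ones. Third moments can suffice for generic band-limited functions \cite{ES}. For curves, the closest work is that of Diehl, Prei\ss, Ruddy and Tapia \cite{DPRT}, whose moving frame invariants characterize a generic truncated signature up to orthogonal maps. We treat all curves. The exponent turns out to be governed by the rank of the rotation group, and for $d\neq3$ we also find the leading constant, which is $2$.

Section \ref{sec:sig} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:example} constructs the examples. Section \ref{sec:app} draws the consequences for the features used in \cite{Diehl}. The upper bounds are proved in the appendix.

Most of the work lies in showing that the examples cannot be improved. Orbits of a maximal torus are separated by monomials, whose degree is bounded by the volume of a simplex of weights. A direct conversion of such a monomial into an invariant of the whole group multiplies its degree by an unbounded factor. We show that, in rank at least two, the conversion can be done at an additive cost of lower order.

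\section{The truncated signature of a curve}\label{sec:sig}

Curves are continuous maps $X:[0,1]\to\R^d$ of bounded variation. Write $x_1,\dots,x_d$ for the standard basis of $\R^d$, regarded as non-commuting letters. The signature
\[
S(X)=\sum_{j\ge0}\ \sum_{i_1,\dots,i_j}x_{i_1}\cdots x_{i_j}\int_{t_1<\dots<t_j}dX^{i_1}_{t_1}\cdots dX^{i_j}_{t_j}
\]
determines $X$ up to tree-like equivalence \cite{Chen,HL}. Its part $S_n(X)$ of levels $j\le n$ lies in $\bigoplus_{j\le n}(\R^d)^{\otimes j}$, and $S_n(gX)=gS_n(X)$ for $g\in\SO(d)$.

Following \cite{Diehl}, a non-commutative polynomial $\phi$ is a \emph{rotation invariant} if $\langle S(gX),\phi\rangle=\langle S(X),\phi\rangle$ for all $X$ and all $g\in\SO(d)$. Its \emph{order} is its degree.

We use two standard facts \cite[Chapter 7]{FV}. By the shuffle identity, a product of iterated integrals of orders $j$ and $k$ is a linear combination of iterated integrals of order $j+k$. By Chow's theorem, the tensors $S_N(X)$ are exactly the truncated exponentials of real Lie polynomials, and each is attained by a piecewise linear curve.

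\section{Main results}\label{sec:main}

\begin{definition}
Let $N_d(n)$ be the least $N$ with the following property: if two curves $X,Y$ in $\R^d$ agree on all rotation invariants of order at most $N$, then $S_n(Y)=gS_n(X)$ for some $g\in\SO(d)$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $n\ge4$ and $r=\lfloor d/2\rfloor$. There is a continuum of closed polygons in $\R^d$ that agree on all rotation invariants of order less than
\[
(2n^2-6n+2)(n-3)^{r-1},
\]
while no two of their truncated signatures $S_n$ differ by a rotation. Hence $N_d(n)$ is at least this number.
\end{theorem}

The bound is exact in the plane and asymptotically exact from dimension four on.

\begin{theorem}\label{thm:plane}
For $n\ge4$ we have $N_2(n)=2n^2-6n+2$.
\end{theorem}

\begin{theorem}\label{thm:high}
For fixed $d\ge4$ we have $N_d(n)=(2+o(1))\,n^{\lfloor d/2\rfloor+1}$ as $n\to\infty$.
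\end{theorem}

Theorem \ref{thm:high} rests on a statement about compact groups. For a closed subgroup $K\subset\SO(d)$, let $\cP_b$ be the space of functions on $K$ that are polynomials of degree at most $b$ in the matrix entries. A representation has \emph{bandwidth} $b$ if its matrix coefficients lie in $\cP_b$. Identify the characters of a maximal torus of $K$ with $\Z^r$, and let $\Pi\subset\R^r$ be the convex hull of the weights of $\C^d$. Put
\[
\kappa=r!\,\max\{\operatorname{vol}(\Delta):\Delta\subset\Pi\text{ a simplex}\}.
\]

\begin{theorem}\label{thm:group}
Let $K\subset\SO(d)$ be compact, connected and semisimple, of rank $r\ge2$. There is $n_0=n_0(K)$ such that, for $n\ge n_0$, the orbits in every finite-dimensional real representation $V$ of bandwidth $n$ are separated by invariant polynomials of degree at most
\[
\kappa n^r+n^{r-1/11}.
\]
\end{theorem}

For $K=\SO(d)$ we will see that $\kappa=2$, and Theorem \ref{thm:lower} shows that this constant cannot be lowered.

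\section{Explicit construction of the examples}\label{sec:example}

\subsection{A long relation between weights}

Let $T\subset\SO(d)$ be the torus that rotates the planes spanned by $x_{2k-1},x_{2k}$. The letter $z_k=x_{2k-1}+ix_{2k}$ is an eigenvector of $T$. Call its weight $e_k$, so that $\bar z_k$ has weight $-e_k$. With $m=n-3$, set
\[
\chi_0=-(m+1)e_1,\qquad \chi_k=me_k-e_{k+1}\quad(1\le k<r),\qquad \chi_r=me_r .
\]
The equation $\sum a_k\chi_k=0$ says that $(m+1)a_0=ma_1$ and $a_k=ma_{k+1}$ for $1\le k<r$. Since $m$ and $m+1$ are coprime, its integer solutions are the multiples of
\[
a=(a_0,\dots,a_r),\qquad a_0=m^r,\qquad a_k=(m+1)m^{r-k}\quad(1\le k\le r).
\]

Bracket $[z_1,\bar z_1]$ successively with $|\chi_k|_1$ letters whose weights add up to $\chi_k$. This gives a Lie polynomial $b_k$ of weight $\chi_k$. It is nonzero, because a letter commutes with no nonzero homogeneous Lie polynomial of degree at least two. Its level is $j_k=n$ for $k<r$, and $j_r=n-1$.

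\subsection{The curves}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $\zeta\in U(1)^{r+1}$ consider the real Lie polynomial
\[
L_\zeta=\sum_{k=1}^r k\,[x_{2k-1},x_{2k}]+\sum_{k=0}^r\big(\zeta_kb_k+\bar\zeta_k\bar b_k\big).
\]
Let $N=\sum_kj_ka_k-1$. Keeping only the terms $k=0,1$ gives
\[
N+1\ge nm^r+(n-1)(m+1)m^{r-1}=(2n^2-6n+2)(n-3)^{r-1}.
\]
By Chow's theorem there is a piecewise linear curve $X_\zeta$ whose signature equals $\exp L_\zeta$ up to level $N$. It is closed, since $L_\zeta$ has no first level.

Let $\phi$ be a rotation invariant of order at most $N$. Then $\langle S(X_\zeta),\phi\rangle$ is a Laurent polynomial in $\zeta$, and each of its monomials $\zeta^p$ satisfies $\sum j_k|p_k|\le N$. An element $t\in T$ acts on $L_\zeta$ by multiplying $\zeta_k$ by $\chi_k(t)$. Invariance therefore forces $\sum p_k\chi_k=0$. So $p$ is a multiple of $a$, and by the choice of $N$ it is zero. Thus $\langle S(X_\zeta),\phi\rangle$ does not depend on $\zeta$.

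Suppose that $gS_n(X_\zeta)=S_n(X_{\zeta'})$. Taking logarithms gives $gL_\zeta=L_{\zeta'}$. At level two this says that $g$ commutes with a skew matrix with distinct eigenvalues, so $g\in T$. Then $\zeta'_k=\chi_k(g)\zeta_k$, and hence $(\zeta')^a=\zeta^a$. Choosing one $\zeta$ for each value of $\zeta^a\in U(1)$ gives the required family.
\end{proof}

\section{Application to planar features}\label{sec:app}

The experiments in \cite{Diehl} use invariants up to order six. The proof of Theorem \ref{thm:plane} shows that these determine the first three levels of the signature up to rotation. They do not determine the fourth, and neither do all invariants up to order nine. To recover the first six levels of every curve one needs order $38$.

In the plane, quadratic growth occurs only for closed curves. The same proof shows that order $2n-2$ suffices when the endpoints are distinct. Table \ref{tab} compares the two cases.

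\begin{table}[h]
\centering
\caption{Order of invariants that determines $n$ levels in the plane}\label{tab}
\begin{tabular}{|l||r|r|r|r|r|}
\hline
$n$ & 4&5&6&7&8\\\hline
all curves (necessary and sufficient) &10&22&38&58&82\\\hline
distinct endpoints (sufficient) &6&8&10&12&14\\\hline
\end{tabular}
\end{table}

\section{Appendix}

We prove the theorems first and the lemmas they use afterwards.

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Only the upper bound remains. Expand $\log S_n(X)$ in a basis of homogeneous weight vectors of the complexified free Lie algebra. Each coordinate $\lambda_a$ is a combination of iterated integrals of some order $j_a\le n$. After replacing $\lambda_a$ by its conjugate if necessary, a rotation $z\in U(1)$ multiplies it by $z^{k_a}$ with $k_a\ge0$. A nonzero bracket contains both $z_1$ and $\bar z_1$, so
\[
k_a\le\max(1,j_a-2)\le n-2,\qquad k_a\equiv j_a \pmod 2 .
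\]
Consider the invariants $\lambda_a$ with $k_a=0$, together with
\[
\lambda_a^{k_b/q}\,\bar\lambda_b^{\,k_a/q},\qquad k_a\ge k_b\ge1,\quad q=\gcd(k_a,k_b).
\]
If $k_a=k_b$, the order is at most $2n$. If $(k_a,k_b)=(n-2,n-3)$, parity gives $j_b\le n-1$, and the order is at most $n(n-3)+(n-1)(n-2)=2n^2-6n+2$. In all other cases it is at most $n(k_a+k_b)\le2n^2-6n$.

Suppose $X$ and $Y$ agree on these invariants. Taking $a=b$ shows that $|\lambda_a(X)|=|\lambda_a(Y)|$. For each nonzero coordinate with $k_a\ge1$, let $C_a$ be the set of $z\in U(1)$ with $z^{k_a}\lambda_a(X)=\lambda_a(Y)$. Agreement on the invariant indexed by $a,b$ says that $C_a\cap C_b\neq\emptyset$. After a common translation, the $C_a$ are thus pairwise intersecting cosets in a finite cyclic group. By the Chinese remainder theorem they have a common point, which is the required rotation.

If the first-level coordinate $\lambda_1$ is nonzero, the invariants $\lambda_a\bar\lambda_1^{k_a}$ already suffice, and their order is at most $2n-2$.
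\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
For $\SO(d)$ we have $\Pi=\conv\{\pm e_1,\dots,\pm e_r\}$. The volume of a simplex is convex in each vertex, so the maximum is attained with vertices among the $\pm e_k$. A nondegenerate such simplex uses one axis twice and every other axis once. Hence $\kappa=2$.

Apply Theorem \ref{thm:group} to $\bigoplus_{j\le n}(\R^d)^{\otimes j}$. By the shuffle identity, an invariant polynomial of degree $D$ in $S_n(X)$ is a rotation invariant of order at most $nD$. This gives the upper bound, and Theorem \ref{thm:lower} gives the lower bound.
\end{proof}

\subsection{Notation for Theorem \ref{thm:group}}

From now on $C,c>0$ denote constants that depend only on $K$, and $n$ is large. The Lie algebra $\fk$ and all representations carry invariant inner products. Polynomials may be complex valued. A \emph{covariant} is a $K$-equivariant polynomial map, and $K_\xi$ is the stabilizer of $\xi$. We use freely that a fixed representation has finitely many conjugacy classes of stabilizers, and that finitely many invariants separate its orbits.

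\paragraph{Bandwidth.}
A polynomial map $P$ between representations has \emph{bandwidth} $b$ if the coordinates of $g\mapsto gP(g^{-1}x)$ lie in $\cP_b$ for every $x$. A vector is regarded as a constant map. Bandwidth is always meant as an upper bound. Covariants have bandwidth $0$. Bandwidths add under products and when $P$ is followed by a linear map. They are unchanged by complex conjugation and by translating $P$ by an element of $K$.

The irreducible constituents of a representation of bandwidth $b$ occur in $(\C^d)^{\otimes j}$ with $j\le b$. Its weights therefore lie in $b\Pi$, and
\[
|gx-hx|\le Cb|g-h||x|,\qquad |Yx|\le Cb|Y||x|\qquad(g,h\in K,\ Y\in\fk).
\]
The irreducible representation $V_\lambda$ of highest weight $\lambda$ has bandwidth $C|\lambda|$. Indeed, the dominant weights form a finitely generated monoid, and $V_{\lambda+\mu}\subset V_\lambda\otimes V_\mu$.

Let $(Y_a)$ be an orthonormal basis of $\fk$, and put $\Omega(y)=\sum_a|Y_ay|^2/|y|^2$ for $y\ne0$. The Casimir eigenvalue on $V_\lambda$ is at least $|\lambda|^2$. Hence
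\begin{equation}\label{eq:cas}
y\text{ has a nonzero isotypic component of some type }\lambda\text{ with }|\lambda|^2\le\Omega(y).
\end{equation}
This component has bandwidth $C\sqrt{\Omega(y)}$ and is fixed by $K_y$. If $y=u_1\otimes\dots\otimes u_\ell$ with unit vectors $u_i\in V_\C$, additivity of variance gives
\begin{equation}\label{eq:var}
\Omega(y)\le\sum_a|\langle Y_ay,y\rangle|^2+C\ell n^2 .
\end{equation}

\paragraph{Phases and relations.}
Fix $v\in V$. A closed subgroup $A\subset K$ is \emph{adapted} if two conditions hold. First, $v=\sum_{\chi\in\Lambda}v_\chi$, where $v_\chi\in V_\C$ is a nonzero eigenvector of $A$ with character $\chi$. Second, some element of the Lie algebra of the centre of $A$ has distinct eigenvalues on the $v_\chi$. Every torus is adapted.

We write characters additively and put $M=|\Lambda|$. As $v$ is real, $\Lambda=-\Lambda$ and $v_{-\chi}=\bar v_\chi$. A \emph{phase} is a map $\zeta:\Lambda\to U(1)$ with $\zeta(-\chi)=\overline{\zeta(\chi)}$, and we put $\zeta\cdot v=\sum\zeta(\chi)v_\chi$. A \emph{relation} of length $\ell$ is a sequence $s=(\chi_1,\dots,\chi_\ell)$ in $\Lambda$ with sum zero. Put
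\[
v_s=v_{\chi_1}\otimes\dots\otimes v_{\chi_\ell},\qquad \zeta(s)=\zeta(\chi_1)\cdots\zeta(\chi_\ell).
\]
The relation is \emph{broken} by $\zeta$ if $\zeta(s)\ne1$.

Finally, $v$ and $w$ are \emph{$(D,B)$-equivalent for $A$} if they agree on all $A$-invariant polynomials of degree at most $D$ and bandwidth $B$.

\subsection{Proof of Theorem \ref{thm:group}}

Suppose that $w\notin Kv$ and that $v,w$ agree on all invariants of degree at most $\kappa n^r+n^{r-1/11}$. We derive a contradiction, moving $w$ within its orbit when convenient.

Let $\Phi$ be the covariant given for $v$ by Lemma \ref{lem:frame}. Its degree is at most some $\omega=n^{o(1)}$, and we take $\omega\ge2$. Lemma \ref{lem:transfer}, applied to a space of polynomials on $V$, has the following consequence.
\begin{itemize}
\item[$(*)$] Let $\Psi$ be a covariant of degree at most $\omega$ into a representation depending only on $K$, with $\Psi(v)=\Psi(w)=\xi$. For every $K_\xi$-invariant polynomial of degree $D$ and bandwidth $B\ge1$, there is a $K$-invariant polynomial of degree at most $D+C\omega B$ with the same values at $v$ and $w$.
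\end{itemize}

\paragraph{Step 1: reduction to a maximal torus.}
The points $\Phi(v)$ and $\Phi(w)$ lie in one orbit, since otherwise an invariant of degree at most $C\omega$ would separate $v$ and $w$. So assume $\Phi(w)=\Phi(v)$, and let $H$ be the stabilizer of this point. Its number of components is at most a constant $J$. Put
\[
\delta=\frac1{200},\qquad D=\frac{\kappa n^r}{4J}.
\]

For some $h\in H$, the points $v$ and $hw$ are $(D,n^{r-\delta})$-equivalent for $H^\circ$. Otherwise, choose for each coset $H^\circ h$ an $H^\circ$-invariant $P_h$ within these bounds that separates them. Put $Q=\sum_h|P_h-P_h(v)|^2$. Then $\prod_hQ(hx)$ is $H$-invariant, vanishes at $v$ and is positive at $w$. It has degree at most $2JD$ and bandwidth $2Jn^{r-\delta}$, so $(*)$ gives a contradiction. Replace $w$ by $hw$.

The group $\Sigma=[H^\circ,H^\circ]$ fixes $v$. Let $Z$ be a maximal torus of the centralizer of $\Sigma$ that contains the connected centre of $H^\circ$. Then $A=Z\Sigma$ is adapted and contains $H^\circ$, and its centralizer has Lie algebra $\Lie Z$. Only finitely many conjugacy classes of such $Z$ occur. By Lemma \ref{lem:phase}, $w=\zeta\cdot v$, and the shortest broken relation has a length $\ell$ with $\ell M\le Cn^{\dim Z}$.

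If $\Sigma\ne1$, then $\dim Z\le r-1$. Lemma \ref{lem:monomial} then gives a separating $A$-invariant of degree at most $Cn^{r-1}$ and bandwidth $Cn^{r-1/2}$, which is impossible. So $\Sigma=1$. Thus $H^\circ$ is a torus, and $v,w$ are $(D,n^{r-\delta})$-equivalent for the maximal torus $T=Z$.

\paragraph{Step 2: the shortest broken relation is long.}
We show that, after possibly changing $T$ and moving $w$, we have $w=\zeta\cdot v$ and
\begin{equation}\label{eq:long}
\ell\ge D/3 .
\end{equation}
If $M\le n^{1-4\delta}$, this follows from Lemma \ref{lem:cheap}. So assume $M>n^{1-4\delta}$, whence $\ell\le Cn^{r-1+4\delta}$.

\emph{(a) Many entries of a broken relation can be moved along one root.}
The $T$-fixed part of $w^{\otimes\ell}-v^{\otimes\ell}$ is the nonzero orthogonal sum $y=\sum_sy_s$. Here $y_s=(\zeta(s)-1)v_s$, and $s$ runs over the broken relations of length $\ell$. Each nonzero isotypic component $y'$ of $y$ gives a $T$-invariant $\langle x^{\otimes\ell},y'\rangle$ that separates $v$ and $w$. By \eqref{eq:cas} we must have $\Omega(y)\ge cn^{2r-2\delta}$.

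For a root $\alpha$ and such a relation $s$, let $p$ count the positions with $\chi_i+\alpha\in\Lambda$, and let $q$ count those with $\chi_i-\alpha\in\Lambda$. Let $E^{(i)}$ be a unit root vector of $\alpha$ acting on the $i$th factor. For $i\ne j$, the product $\langle E^{(i)}y_s,E^{(j)}y_{s'}\rangle$ vanishes unless $s'$ arises from $s$ by adding $\alpha$ at $i$ and subtracting it at $j$. In that case its modulus is at most $Cn^2(|y_s|^2+|y_{s'}|^2)$. Since $\Lie T$ kills $y$, we obtain
\[
\Omega(y)\le Cn^2\big(\ell+\max_{s,\alpha}pq\big).
\]
So $pq\ge cn^{2r-2-2\delta}$ for some $s$ and $\alpha$, which we fix. As $p,q\le\ell$,
\[
\ell\ge cn^{r-1-\delta},\qquad \min(p,q)\ge cn^{r-1-6\delta}.
\]

\emph{(b) The number $M_0$ of classes of $\Lambda$ modulo $\R\alpha$ is at most $Cn^{7\delta}$.}
Choose an integer $N$ with $cn^{1-6\delta}\le N\le\min(p/4,q/4,n)$. Order $s$ so that its partial sums $\sigma_i$ have norm at most $Cn$, as in Lemma \ref{lem:phase}. Among three disjoint blocks of $\lfloor\ell/3\rfloor$ consecutive positions, one contains at most half of the positions counted by $p$ and at most half of those counted by $q$.

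Consider the points $\sigma_i+\chi+k\alpha$. Here $i$ runs over every third position of that block, $\chi$ over representatives of the classes, and $0\le k<N$. We claim that these points are distinct. Otherwise
\[
\chi_{i+1}+\dots+\chi_j=\chi-\chi'+k\alpha
\]
with $j-i\ge3$ and $|k|<N$. Replace these $j-i$ entries of $s$ by $\chi,-\chi'$, and add $\operatorname{sign}(k)\alpha$ to $|k|$ suitable entries outside the block. The result is a shorter relation. The removed entries and the negatives of the inserted ones form a second relation, of length at most $\ell/3+2+2N<\ell$. Neither is broken, so $s$ is not broken, a contradiction.

All these points lie in a ball of radius $Cn$. Thus $\ell M_0N\le Cn^r$, which proves (b).

\emph{(c) Passing to a smaller group.}
Let $\gamma$ generate the group spanned by $(\Lambda-\Lambda)\cap\R\alpha$, and put $A=\ker\gamma\subset T$. This group is adapted, and its characters in $v$ correspond to the $M_0$ classes. Since $\alpha\in\Z\gamma$, its centralizer has Lie algebra $\Lie A\oplus\mathfrak{su}(2)_\alpha$. We claim that, after moving $w$ by an element of $T$, the pair $v,w$ is $(D/2,B)$-equivalent for $A$, where $B=n^{r-13\delta}$.

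The symmetric set $\Delta=\{k:k\gamma\in\Lambda-\Lambda\}\subset[-Cn,Cn]$ generates $\Z$. It has at least $M/M_0\ge cn^{1-11\delta}$ elements. Take a shortest expression of an integer in $[-n,n]$ as a sum of elements of $\Delta$, ordered so that the partial sums are $O(n)$. By minimality, the translates of $\Delta$ by every third partial sum are disjoint. So the expression has at most $Cn^{11\delta}$ terms.

Consequently, for $|k|\le CB$ there is a product $m_k$ of at most $Cn^{r-1-2\delta}$ linear forms $\langle x,v_\chi\rangle/|v_\chi|^2$ such that
\[
m_k(tx)=\gamma(t)^km_k(x)\quad(t\in T),\qquad m_k(v)=1,\qquad |m_k(w)|=1.
\]
It has bandwidth $Cn^{r-2\delta}$. The $T$-invariants $m_km_1\overline{m}_{k+1}$ agree at $v$ and $w$, so $m_k(w)=m_1(w)^k$. Moving $w$ by an element of $T$, we may assume that all $m_k(w)$ equal $1$.

An $A$-invariant of degree at most $D/2$ and bandwidth $B$ is a sum of polynomials $P_k$, $|k|\le CB$, with the same bounds and with $P_k(tx)=\gamma(t)^kP_k(x)$. Each $P_km_{-k}$ is $T$-invariant, of degree at most $D$ and bandwidth $n^{r-\delta}$. Hence $P_k(v)=P_k(w)$, which proves the claim. By Lemma \ref{lem:phase}(i), $\zeta$ is now constant on each class. The relation $s$ is still broken.

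\emph{(d) Choosing a better torus.}
Let $u_1,\dots,u_{M_0}$ be the $A$-eigencomponents of $v$. For a unit vector $Y\in\mathfrak{su}(2)_\alpha$, let $W(Y)$ be the largest difference between two eigenvalues of $iY$ that occur in the same $u_j$.

Suppose that $W(Y)>n^{1/2}$ for every $Y$. Regard $s$ as a relation for $A$. Append to it $\lceil Cn^{1/2}\ell\rceil$ copies of the pair $(\chi,-\chi)$ for every class $\chi$. This gives a broken relation $s'$ of length $\ell'\le Cn^{r-1/2+11\delta}$.

The largest eigenvalue of $iY$ occurring in a product tensor is the sum of those of its factors. It is at least $-Cn\ell$ for $v_s$. It is nonnegative for each $u_j\otimes\bar u_j$, and exceeds $n^{1/2}$ for one of them. So it is nonnegative for $v_{s'}$. As $\Lie A$ kills $v_{s'}$, Lemma \ref{lem:monomial} applies. It gives a separating $A$-invariant of degree $\ell'$ and bandwidth
\[
C(\ell'M_0+n\sqrt{\ell'})\le C\big(n^{r-1/2+18\delta}+n^{r-1/4+6\delta}\big)\le B,
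\]
contradicting (c).

So $W(Y)\le n^{1/2}$ for some $Y$. Let $T_1$ be the maximal torus with Lie algebra $\Lie A\oplus\R Y$. It contains $A$, because $A$ is a central subgroup of its own connected centralizer. Thus $v,w$ are $(D/2,n^{r-1/10})$-equivalent for $T_1$. Moreover $v$ has at most $CM_0n^{1/2}\le n^{3/5}$ weights for $T_1$. Lemma \ref{lem:phase}, and Lemma \ref{lem:cheap} with $1/10$ in place of $\delta$, now give \eqref{eq:long} for $T_1$.

\paragraph{Step 3: the lattice of relations.}
By \eqref{eq:long} and Lemma \ref{lem:phase}, $M$ is at most a constant $M_1$. Choose one weight from each pair $\pm\chi\ne0$ in $\Lambda$, and call the resulting set $\Lambda_+$. If $0\in\Lambda$, then $\zeta(0)=1$ by \eqref{eq:long}. After cancelling opposite entries and dropping zeros, relations are the vectors in the kernel $R$ of $\Z^{\Lambda_+}\to\Z^r$, and length is the $\ell^1$ norm.

The lattice $R$ consists of the integer vectors orthogonal to the rows of a matrix with entries $O(n)$. Its covolume is therefore at most $Cn^{\operatorname{rank}\Lambda}$. By Hermite reduction it has a basis whose lengths have product at most $C\operatorname{covol}R$. Some basis vector $\beta$ is broken, and so has length at least $cn^r$. Hence $\Lambda$ has rank $r$, and the other basis vectors have bounded length. They span a sublattice $R'$ of unbroken relations.

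The distance from $\beta$ to the real span of $R'$ is $\operatorname{covol}R/\operatorname{covol}R'\ge cn^r$. In particular, $R'$ is the lattice generated by all relations shorter than $cn^r$.

Let $\Gamma=\Z^{\Lambda_+}/R'\cong\Z^{r+1}$. Write $[\chi]\in\Gamma$ for the generator belonging to $\chi$, with $[-\chi]=-[\chi]$ and $[0]=0$. The natural map $\pi:\Gamma\to\Z^r$ has kernel $\Z\beta$. The quotient norm $\|\cdot\|$ on $\Gamma\otimes\R$ has unit ball $\conv\{[\chi]\}$. Let $f$ be the linear form that equals $1$ on a facet containing $\beta/\|\beta\|$. Computing in a basis of $\Gamma$ that starts with $\beta$, we get
\begin{equation}\label{eq:det}
\big|\det\big(f(\gamma_i),\pi\gamma_i\big)_{i=0}^r\big|\ \ge\ \|\beta\|\ \ge\ cn^r
\quad\text{for linearly independent }\gamma_0,\dots,\gamma_r\in\Gamma .
\end{equation}

Take for the $\gamma_i$ independent vertices of that facet. The determinant is then $r!$ times the volume of a simplex in $n\Pi$, so $\|\beta\|\le\kappa n^r$. There are only finitely many possibilities for $R'\subset\Z^{\Lambda_+}$. Rounding coefficients therefore shows that the class of $\beta$ contains a relation of length at most $\|\beta\|+C$. It follows that a shortest broken relation has class $\pm\beta$, say $\beta$, and that
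\begin{equation}\label{eq:sharp}
\ell\le\kappa n^r+C .
\end{equation}

Characters $\eta$ of $\Gamma$ are phases. Let $\cO$ be the set of all points $\eta\cdot v$; it contains $v$ and $w$. Define $u:\cO\to U(1)$ by $u(\eta\cdot v)=\eta(\beta)$. By Lemma \ref{lem:phase}(ii), the fibres of $u$ are $T$-orbits.

\paragraph{Step 4: a stabilizer inside the normalizer of $T$.}
Let $\Psi(x)$ consist of $\Phi(x)$ and the quadratic form $a\mapsto|ax|^2$ on $\bigoplus_{j\le M_1}\fk^{\otimes j}$. Expand
\[
\Psi(\eta\cdot v)=\sum_{\gamma\in\Gamma}\eta(\gamma)\Psi_\gamma .
\]
A nonzero $\Psi_\gamma$ has weight $\pi\gamma$ in a fixed representation. So $|\pi\gamma|\le C$, and also $\|\gamma\|\le\omega$.

Two independent such $\gamma$, together with $r-1$ suitable generators $[\chi]$, would give a determinant of at most $C\omega^2n^{r-1}$ in \eqref{eq:det}. Hence all of them are multiples of one element $\gamma_*$. As $\|\beta\|>\omega$, we can take either $\gamma_*=0$ or $\pi\gamma_*\ne0$. Moving $w$ by an element of $T$, we arrange that $\zeta(\gamma_*)=1$. Then $\Psi(w)=\Psi(v)=:\xi$.

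The group $K_\xi$ contains the identity component $Z_0$ of $\ker\pi\gamma_*\subset T$, which has dimension at least $r-1$. By Step 1, $K_\xi^\circ\subset H^\circ$ is a torus.

We claim that $T$ is the only maximal torus containing $Z_0$ for which $v$ has at most $M_1$ weights. This is clear unless the centralizer of $Z_0$ has Lie algebra $\Lie Z_0\oplus\mathfrak{su}(2)_\alpha$ for a root $\alpha$. In that case, \eqref{eq:long} and Lemma \ref{lem:phase}(ii) show that $|\langle\chi,\alpha\rangle|\ge cn$ for some $\chi\in\Lambda$. So $v$ has a nonzero $\mathfrak{su}(2)_\alpha$-equivariant projection to binary forms of degree at least $cn$. Given a second torus, this form would have at most $M_1$ monomials in each of two orthonormal bases with four distinct axes. Lemma \ref{lem:wronski} excludes this for large $n$.

For each $Y\in\Lie T$, the vector $v$ is killed by a nonzero polynomial in $Y$ of degree at most $M_1$. If $h\in K_\xi$, the second component of $\Psi$ shows that the same polynomial kills $hv$. Thus $v$ has at most $M_1$ weights for $h^{-1}Th$.

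For $h\in K_\xi^\circ$ this torus contains $Z_0$, and so equals $T$. By connectedness $K_\xi^\circ\subset T$. For general $h\in K_\xi$, the torus $h^{-1}Th$ then contains $K_\xi^\circ\supset Z_0$, and again equals $T$. Hence $K_\xi\subset N(T)$.

\paragraph{Step 5: averaging over the Weyl group.}
Suppose that $\nu\in N(T)$ maps some point of $\cO$ into $\cO$. Its Weyl element $\sigma$ permutes $\Lambda$ and preserves lengths of relations. So it preserves $R'$ and acts on $\Gamma$, with $\sigma\beta=\pm\beta$. It follows that $\nu\cO=\cO$ and that $u(\nu x)=u(\nu v)u(x)^{\pm1}$, with the same sign.

Let $\tau=\pm\sigma$ be such that $\tau\beta=\beta$, and let $k$ be the dimension of its fixed space in $\R^r$. Its fixed space in $\Gamma\otimes\R$ has dimension $k+1$ and is spanned by orbit sums of the $[\chi]$. Choose $k+1$ independent orbit sums. By Cramer's rule, their images under $\pi$ satisfy a nontrivial integer relation with coefficients $O(n^k)$. This gives a nonzero multiple of $\beta$ of norm $O(n^k)$. So $k=r$, and $\sigma=\pm1$.

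The Weyl group acts faithfully on weights. Apart from $T$, there is therefore at most one coset $T\nu_0$ of such elements $\nu$. If it exists, then $u(\nu_0x)=u_0/u(x)$ with $u_0=u(\nu_0v)$.

The set $\cO$ is cut out by $T$-invariant equations of bounded degree. These are the quadratic ones in the proof of Lemma \ref{lem:phase}(i), the monomials belonging to the basis of $R'$, and a linear one if $0\in\Lambda$. Let $Q_0$ be the sum of their squared moduli. Some polynomial $Q$ in $Q_0$, of bounded degree, equals $1$ on $\cO$ and vanishes at those points of $N(T)v\cup N(T)w$ that lie outside $\cO$. It has bandwidth $Cn$.

By Lemma \ref{lem:cheap} there is a $T$-invariant $P$ equal to $u$ on $\cO$, of degree at most $\ell+n^{r-1/10}$ and bandwidth $n^{r-1/10}$. The polynomial
\[
F(x)=\sum_{\nu\in N(T)/T}(QP)(\nu x)
\]
is $K_\xi$-invariant. We have $F(w)-F(v)=u(w)-1$ if $\nu_0$ does not exist, and otherwise
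\[
F(w)-F(v)=\big(u(w)-1\big)\big(1-u_0/u(w)\big).
\]
Both are nonzero, since the fibres of $u$ are $T$-orbits and $w\notin Kv$. By $(*)$ and \eqref{eq:sharp}, a $K$-invariant of degree at most $\kappa n^r+C\omega n^{r-1/10}$ separates $v$ and $w$. This contradiction proves the theorem. \qed

\subsection{Lemmas on covariants}

The first lemma is a uniform version of Grosshans' transfer principle (see \cite{DM}).

\begin{lemma}\label{lem:transfer}
For each real representation $U$ there is $C_U$ with the following property. Let $\xi\in U$, and let $y$ be a $K_\xi$-fixed vector of bandwidth $b\ge1$ in a representation $W$. Then $y=q(\xi)$ for a covariant $q:U\to W$ of degree at most $C_Ub$.
\end{lemma}

\begin{proof}
Put $H=K_\xi$, acting on functions on $K$ by right translation. Let $\mathcal A_j$ be the space of functions $g\mapsto p(g\xi)$ with $\deg p\le j$. Suppose the coordinates of $g\mapsto gy$ lie in $\mathcal A_j$, say $gy=p(g\xi)$. Then $q(x)=\int_Kg^{-1}p(gx)\,dg$ is a covariant of degree at most $j$ with $q(\xi)=y$. So it suffices to show that $\cP_b^H\subset\mathcal A_{C_Ub}$.

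By Stone--Weierstrass, $\bigcup_j\mathcal A_j$ is dense in $C(K/H)$. It is stable under the isotypic projections, which have finite rank, so it contains every $\cP_b^H$. Hence the values at $\xi$ of the covariants $U\to W$ fill $W^H$, for any $W$.

These covariants form a finitely generated module over the invariants. So covariants of a bounded degree, independent of $\xi$, already fill $W^H$. Taking $W=\cP_e$ and evaluating at the identity gives $\cP_e^H\subset\mathcal A_{j(e)}$, with $j(e)$ independent of $\xi$.

By Hilbert's finiteness theorem, the graded algebra $\bigoplus_b\cP_b^H$ is generated in degrees at most some $e$. One $e$ serves for all conjugacy classes of stabilizers in $U$. Thus $\cP_b^H$ is spanned by products of at most $b$ elements of $\cP_e^H$, and we can take $C_U=j(e)$.
\end{proof}

\begin{lemma}\label{lem:frame}
There is a real representation $U$, depending only on $K$, with the following property. For every $v\in V$ there is a covariant $\Phi:V\to U$ of degree at most $\exp(C(\log\log n)^2)$ such that the commutator subgroup of $K_{\Phi(v)}^\circ$ fixes $v$.
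\end{lemma}

\begin{proof}
We construct covariants $\Phi_j:V\to U_j$, with $U_j$ depending only on $K$, starting from $U_0=0$. Let $H$ be the stabilizer of $\xi=\Phi_j(v)$, and let $\Sigma=[H^\circ,H^\circ]$. The constants in Lemma \ref{lem:descent} can be chosen uniformly over $\xi\in U_j$. Put $U_{j+1}=U_j\oplus\cP_{b_0}$, where $\cP_b$ is taken real, with $K$ acting by right translation. If $\Sigma$ fixes $v$, put $\Phi_{j+1}=(\Phi_j,0)$.

Otherwise, consider the Casimir tensor of $\Sigma$ in $\fk\otimes\fk$. It is fixed by $H$. By Lemma \ref{lem:transfer} it equals $q(\xi)$ for a covariant $q$ of bounded degree.

Suppose $G:V\to\cP_b$ is a covariant such that $G(v)$ is not fixed by $\Sigma$. For $b=n$ we can take $G(x)(g)=\langle gx,v\rangle$. The covariant $x\mapsto q(\Phi_j(x))G(x)$ has a nonzero value at $v$, orthogonal to all $\Sigma$-fixed vectors. If $b\ge b_0$, rescale it and compose with the map of Lemma \ref{lem:descent}. This gives a new $G$, with $b$ replaced by $b^{2/3}$, of degree at most $C(\deg G+\deg\Phi_j)\log n$.

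After $O(\log\log n)$ repetitions we have $b<b_0$, and we put $\Phi_{j+1}=(\Phi_j,G)$. The new stabilizer lies in $H$ and does not contain $\Sigma$, so it has smaller dimension. Hence $\Phi_{\dim K}$ has the required properties.
\end{proof}

The use of commutators to remove an error in the next proof is borrowed from the Solovay--Kitaev argument \cite{DN}.

\begin{lemma}\label{lem:descent}
Let $\Sigma\subset K$ be closed, connected and semisimple. There are $b_0$ and $C_\Sigma$ with the following property. Let $W$ be a real representation of bandwidth $b\ge b_0$, and let $u\in W$ be a unit vector orthogonal to $W^\Sigma$. Then there is a covariant $F:W\to\cP_{b^{2/3}}$ of degree at most $C_\Sigma\log b$ such that $F(u)$ is not fixed by $\Sigma$.
\end{lemma}

\begin{proof}
Let $p_0$ be the orthogonal projection of $\fk$ onto its $\Sigma$-fixed part. We first show that there is $J$ such that for every $\theta\in[0,1]$ we can write
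\begin{equation}\label{eq:fill}
\theta(I-p_0)=\sum_{j=1}^J(\Ad s_j-\Ad s_j'),\qquad s_j,s_j'\in\Sigma .
\end{equation}
The span $\mathcal E$ of the differences $\Ad s-\Ad s'$ contains $I-p_0$, by averaging. It is also the span of the tangent spaces of the connected manifold $\Ad\Sigma$. So the sum map from some power of $\Ad\Sigma$ to a translate of $\mathcal E$ is a submersion at some point. Differences of its values cover a neighbourhood of $0$ in $\mathcal E$. Increasing $J$ gives \eqref{eq:fill}.

Put $\rho(g)=|gu-u|$. This function is subadditive, invariant under inversion and $Cb$-Lipschitz. Fix a small $\eta>0$. Put $t=b^{-3/5}$ and $D=\lceil C_\eta\log b\rceil$, with $C_\eta$ large. Let $F(x)$ be the orthogonal projection onto $\cP_{b^{2/3}}$ of the function
\[
g\mapsto\big((1+\langle gx,u\rangle)/2\big)^D .
\]
For $x=u$ this function is $\psi=(1-\rho^2/4)^D$. Suppose that $\Sigma$ fixes $F(u)$.

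Let $\mathrm T$ be the Chebyshev polynomial of degree $\lfloor(b^{2/3}-1)/2\rfloor$. The squared Frobenius norm $|g-I|^2=2d-2\operatorname{tr}g$ is affine in $g$. Define
\[
k(g)=\mathrm T\Big(1+\frac{t^2-|g-I|^2}{2d}\Big)^2\Big/\ \mathrm T\Big(1+\frac{t^2}{2d}\Big)^2 .
\]
Then $0\le k\le1$, and $k\le4\exp(-cb^{1/15})$ where $|g-I|\ge t$. Where $|g-I|\le b^{-2}$ we have $k\ge1/2$, by Markov's inequality for polynomials, and also $\psi\ge1/2$. Thus $\int k\psi\ge cb^{-2\dim K}$.

For $s\in\Sigma$, the functions $\psi(gs)$ and $\psi(g)$ have the same integrals against $k$ and against the entries of $k(g)(g-g^{-1})$. Therefore $k(g)\psi(gs)\,dg/\!\int k\psi$ is a probability measure. Under it $g-g^{-1}$ has mean zero, because $k\psi$ is invariant under inversion. For large $b$, all but $t^2$ of its mass lies in
\[
E_s=\{g:|g-I|\le t,\ \rho(gs)\le\eta\}.
\]
On $E_s$ we have $g-g^{-1}=2\log g+O(t^2)$. By Carath\'eodory's theorem, a convex combination of some $X_0,\dots,X_{\dim K}\in\log E_s$ is $O(t^2)$. That is,
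\begin{equation}\label{eq:bary}
X_0=\sum_i\theta_i(X_0-X_i)+O(t^2),\qquad\theta_i\in[0,1].
\end{equation}

Call $X\in\fk$ \emph{small} if $|X|=O(t)$ and $\rho(\exp X)=O(\eta)$, with constants depending only on $K$ and $\Sigma$. Errors of size $O(t^2)$ are harmless, because $bt^2\to0$. So bounded sums and differences of small elements are small. If $X$ is small and $s'\in\Sigma$, then $\Ad(s')X$ is small, as one sees by conjugating with $gs'$ for some $g\in E_{s'}$.

The differences $X_0-X_i$ are small. By \eqref{eq:fill} and \eqref{eq:bary}, so is $(I-p_0)X_0$. Hence $\rho(z_ss)=O(\eta)$, where $z_s=\exp(p_0X_0)$ commutes with $\Sigma$ and is within $O(t)$ of $I$.

For $s,s'\in\Sigma$, the commutator $[z_ss,z_{s'}s']=[z_s,z_{s'}][s,s']$ is within $O(t^2)$ of $[s,s']$. Every element of a compact connected semisimple group is a commutator \cite{Goto}, so $\rho=O(\eta)$ on $\Sigma$. But $\int_\Sigma su\,ds=0$, which gives $\max_\Sigma\rho\ge1$. This is a contradiction if $\eta$ is small enough.
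\end{proof}

\subsection{Lemmas on relations}

We use the Steinitz lemma \cite{GS}: vectors with sum zero in the unit ball of an $r$-dimensional normed space can be ordered so that all partial sums have norm at most $r$. Counting the partial sums is a familiar device in integer programming \cite{EW}.

\begin{lemma}\label{lem:phase}
Let $A$ be adapted.
\begin{enumerate}
\item[(i)] If $v,w$ agree on all $A$-invariants of degree at most two, then $w=\zeta\cdot v$ for a phase $\zeta$.
\item[(ii)] Let $A=Z\Sigma$, where $Z$ is a central torus of $A$ and $\Sigma$ fixes $v$. If $\zeta$ breaks no relation, then $\zeta\cdot v\in Zv$. Otherwise the length $\ell$ of a shortest broken relation satisfies
\[
\ell M\le5\,\#\{\text{characters of }Z\text{ in }(r+1)\conv\Lambda\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The invariants $|x|^2$ and $|\langle x,v_\chi\rangle|^2$ show that $w$ is a combination of the orthogonal vectors $v_\chi$ with unimodular coefficients. These form a phase because $w$ is real.

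(ii) If no relation is broken, $\zeta$ extends to a homomorphism on the group generated by $\Lambda$, and then to all characters of $Z$. By duality it is evaluation at an element of $Z$.

Otherwise, order a shortest broken relation so that its partial sums $\sigma_i$ lie in $r\conv\Lambda$. Suppose that $\sigma_i+\chi=\sigma_j+\chi'$ with $\chi,\chi'\in\Lambda$ and $3\le j-i\le\ell-3$. The entries $i+1,\dots,j$ together with $\chi',-\chi$ form a shorter relation. So do the remaining entries together with $\chi,-\chi'$. One of these two must be broken, which is impossible. Hence the $\lfloor\ell/3\rfloor$ sets $\sigma_0+\Lambda,\sigma_3+\Lambda,\dots$ are disjoint, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:monomial}
Let $A$ be adapted, and let $\fc$ be the Lie algebra of its centralizer. Let $s$ be a relation of length $\ell$ such that no $Y\in\fc$ satisfies $\exp(itY)v_s\to0$ as $t\to\infty$. Then there is an $A$-invariant polynomial $P$ of degree $\ell$ and bandwidth $C(\ell M+n\sqrt\ell)$ such that $P(\zeta\cdot v)=\zeta(s)$ for every phase $\zeta$. The hypothesis on $s$ always holds if $\fc\subset\Lie A$.
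\end{lemma}

\begin{proof}
The last statement holds because $A$ fixes $v_s$.

By the Hilbert--Mumford criterion \cite{Birkes}, the hypothesis says that $0$ is not in the closure of the orbit of $v_s$ under the complexified connected centralizer. As in \cite{KN}, take a vector $y$ of least norm in this closure. It is again a product of $A$-eigenvectors, it is fixed by $A$, and $\langle Yy,y\rangle=0$ for $Y\in\fc$. Averaging $Y$ over $A$ gives the same equation for all $Y\in\fk$. So $\Omega(y)\le C\ell n^2$ by \eqref{eq:var}.

An isotypic projection that vanishes on $v_s$ vanishes on the whole orbit closure. By \eqref{eq:cas}, $v_s$ therefore has a nonzero isotypic component $y'$ of bandwidth $Cn\sqrt\ell$. It is fixed by $A$.

Let $Y$ be the central element from the definition of adapted. Lagrange interpolation gives polynomials $L_\chi$ in the operator $Y$, of degree less than $M$, with $L_\chi(\zeta\cdot v)=\zeta(\chi)v_\chi$. They commute with $A$. They have bandwidth $2M$, because $\Ad(g)Y$ is quadratic in $g$. Take
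\[
P(x)=\langle L_{\chi_1}x\otimes\dots\otimes L_{\chi_\ell}x,\ y'\rangle/|y'|^2 .\qedhere
\]
\end{proof}

For a maximal torus this bandwidth can be of order $n^r$, which is too large for $(*)$. The next two lemmas reduce it.

\begin{lemma}\label{lem:cheap}
Fix $0<\delta\le1/10$. Let $A=T$ be a maximal torus with $M\le n^{1-4\delta}$. Let $s$, of length $\ell$, be a shortest relation broken by some given phase. For large $n$ there is a $T$-invariant $P$ of degree at most $\ell+n^{r-\delta}$ and bandwidth $n^{r-\delta}$ such that $P(\zeta\cdot v)=\zeta(s)$ for every phase $\zeta$.
\end{lemma}

\begin{proof}
Start with the polynomial of Lemma \ref{lem:monomial}, and put $a=n^{1-5\delta/2}$. Suppose some root $\alpha$ has $|\langle\chi,\alpha\rangle|<a$ for all $\chi\in\Lambda$. Then Lemma \ref{lem:phase} gives $\ell M\le Can^{r-1}$. As $r\ge2$, the bandwidth is already at most $Cn^{r-5\delta/4}$.

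Otherwise we still have $\ell M\le Cn^r$, so the bandwidth is at most $Cn^r$. Apply Lemma \ref{lem:compress}, in which $k\le Cn^{r-1+5\delta/2}$. The degree grows by at most $Ck$. The new bandwidth is at most $C(n^{r-3\delta/2}+n^{r-1/2+5\delta/4})$.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $A=T$ be a maximal torus. Suppose that for every root $\alpha$ some $\chi\in\Lambda$ has $|\langle\chi,\alpha\rangle|\ge a>0$. Let $P$ be $T$-invariant of degree $D$ and bandwidth $B\ge1$, and put $k=\lceil CB/a\rceil$ with $C$ large. Then some $T$-invariant of degree at most $D+Ck$ and bandwidth $C(kM+n\sqrt k)$ agrees with $P$ at all points $\zeta\cdot v$.
\end{lemma}

\begin{proof}
Fix $\chi\in\Lambda$, and choose positive roots so that $\chi$ is dominant. Write $e_\lambda\in V_\lambda$ for a unit highest weight vector. We first construct a $T$-equivariant map $G:V\to V_{k\chi}$ of degree $k$ and bandwidth $C(kM+n\sqrt k)$ such that
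\begin{equation}\label{eq:coh}
G(\zeta\cdot v)=\zeta(\chi)^ke_{k\chi}.
\end{equation}

By \eqref{eq:var}, $\Omega(v_\chi^{\otimes k})\le|k\chi|^2+Ckn^2$. By \eqref{eq:cas}, an equivariant linear map sends $v_\chi^{\otimes k}$ to a nonzero $y\in V_\lambda$ with $|\lambda|^2\le|k\chi|^2+Ckn^2$. Since $y$ has weight $k\chi$, the difference $\nu=\lambda-k\chi$ is a sum of positive roots. Thus $\langle\nu,\chi\rangle\ge0$, and so $|\nu|\le Cn\sqrt k$. A product of at most $C|\nu|$ raising operators, each of bandwidth $2$, sends $y$ to a nonzero multiple of $e_\lambda$.

Choose a dominant $\mu$ with $\mu+\nu$ dominant and $|\mu|\le Cn\sqrt k$. Consider the maps
\[
V_\lambda\longrightarrow V_\lambda\otimes V_\mu\longrightarrow V_{\lambda+\mu}\longrightarrow V_{k\chi}\otimes V_{\mu+\nu}\longrightarrow V_{k\chi}.
\]
The first tensors with $e_\mu$, the middle two are the Cartan projection and inclusion, and the last pairs with $e_{\mu+\nu}$. The composite sends $e_\lambda$ to $e_{k\chi}$, lowers all weights by $\nu$, and has bandwidth $Cn\sqrt k$. Apply the equivariant map, the raising operators and this composite to $(L_\chi x)^{\otimes k}$, with $L_\chi$ as in the proof of Lemma \ref{lem:monomial}. After rescaling we obtain \eqref{eq:coh}.

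Now let $\alpha$ be a root and choose $\chi$ with $|\langle\chi,\alpha\rangle|\ge a$. Write $\chi=\sum m_j\varpi_j$ in terms of fixed generators of the monoid of dominant weights for its chamber. Some $j$ has $m_j\ge ca$ and $\langle\varpi_j,\alpha\rangle\ne0$. Let $\xi_\alpha$ be the orthogonal projection onto $\C e_{\varpi_j}$, viewed as a Hermitian operator on $V_{\varpi_j}$.

The stabilizer of $\xi=(\xi_\alpha)_\alpha$ is the joint centralizer of the chosen weights. It is connected and has no roots, so it equals $T$. The point $\xi$ lies in one of finitely many representations. By Lemma \ref{lem:transfer}, $P(x)=\tilde P(\xi,x)$ for a $K$-invariant polynomial $\tilde P$ whose degree in $\xi$ is at most an integer $h\le CB$. Multiplying its terms by powers of $\operatorname{tr}\xi_\alpha=1$, we make it homogeneous of degree $h$ in each $\xi_\alpha$. It is then an invariant expression that is linear in each tensor $\xi_\alpha^{\otimes h}$.

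The inclusion $V_{k\chi}\subset\bigotimes_jV_{\varpi_j}^{\otimes km_j}$ sends $e_{k\chi}$ to $\bigotimes_je_{\varpi_j}^{\otimes km_j}$. For the chosen $j$ we have $km_j\ge h$. So a partial trace of $G(x)G(x)^*$ equals $\xi_\alpha^{\otimes h}$ at every point $x=\zeta\cdot v$. Substituting these partial traces into $\tilde P$ gives the required polynomial.
\end{proof}

The last lemma is the usual Wronskian argument for sums of few terms.

\begin{lemma}\label{lem:wronski}
Take two bases of binary linear forms whose four elements are pairwise non-proportional. If a nonzero binary form of degree $b$ has at most $M$ monomials in each basis, then $b\le8M^2$.
\end{lemma}

\begin{proof}
The monomials that occur form a linearly dependent family. A minimal dependent subfamily has $e+1\le2M$ members, contains monomials of both kinds, and spans a space of dimension $e$. The Wronskian of this space is a nonzero binary form of degree at most $eb$. Its order at a point of the projective line is the sum of the $e$ distinct vanishing orders occurring in the space, minus $\binom e2$.

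At the zero of a basis element, the monomials in that basis have distinct orders. The orders of each monomial at the two zeros of its basis add up to $b$. Summing over the four points gives $(e+1)b-4\binom e2\le eb$. Hence $b\le2e^2\le8M^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Birkes} D. Birkes, Orbits of linear algebraic groups, \emph{Ann. of Math.} 93 (1971).
\bibitem{Chen} K.-T. Chen, Integration of paths, a faithful representation of paths by noncommutative formal power series, \emph{Trans. Amer. Math. Soc.} 89 (1958).
\bibitem{DN} C. Dawson and M. Nielsen, The Solovay--Kitaev algorithm, \emph{Quantum Inf. Comput.} 6 (2006).
\bibitem{Derksen} H. Derksen, Polynomial bounds for rings of invariants, \emph{Proc. Amer. Math. Soc.} 129 (2001).
\bibitem{DK} H. Derksen and H. Kraft, Constructive invariant theory, \emph{S\'emin. Congr.} 2 (1997).
\bibitem{DM} H. Derksen and V. Makam, An exponential lower bound for the degrees of invariants of cubic forms and tensor actions, arXiv:1902.10773.
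\bibitem{Diehl} J. Diehl, Rotation invariants of two dimensional curves based on iterated integrals, arXiv:1305.6883.
\bibitem{DPRT} J. Diehl, R. Prei\ss, M. Ruddy and N. Tapia, The moving frame method for iterated-integrals: orthogonal invariants, arXiv:2012.05880.
\bibitem{DR} J. Diehl and J. Reizenstein, Invariants of multidimensional time series based on their iterated-integral signature, arXiv:1801.06104.
\bibitem{ES} D. Edidin and M. Satriano, Orbit recovery for band-limited functions, arXiv:2306.00155.
\bibitem{EW} F. Eisenbrand and R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, \emph{ACM Trans. Algorithms} 16 (2020).
\bibitem{FV} P. Friz and N. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.
\bibitem{Goto} M. Got\^o, A theorem on compact semi-simple groups, \emph{J. Math. Soc. Japan} 1 (1949).
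\bibitem{GS} V. Grinberg and S. Sevast'yanov, Value of the Steinitz constant, \emph{Funct. Anal. Appl.} 14 (1980).
\bibitem{HL} B. Hambly and T. Lyons, Uniqueness for the signature of a path of bounded variation and the reduced path group, \emph{Ann. of Math.} 171 (2010).
\bibitem{HDPD} S. Hordan, H. Derksen, M. Petrache and N. Dym, Degree bounds for separating polynomial and neural invariants for point clouds, arXiv:2610.26612.
\bibitem{KN} G. Kempf and L. Ness, The length of vectors in representation spaces, \emph{Lecture Notes in Math.} 732 (1979).
\bibitem{Wehlau} D. Wehlau, Constructive invariant theory for tori, \emph{Ann. Inst. Fourier} 43 (1993).
\end{thebibliography}

\end{document}
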